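# The Typical Measure of Pareto Optima

Claude

*Autonomous unpublished manuscript*

## On Suitable Fine Grids, Almost Every Pareto-Compliant Indicator Approximates the Hypervolume Ranking

**Abstract.** Fleischer proved that a set of feasible points maximizes the hypervolume exactly when it contains all Pareto optima, and inferred that the hypervolume is the best quality measure. Many other set functions have the same property. This article shows that, on suitable fine grids, almost all of them rank sets nearly as the hypervolume does. With probability tending to one, a uniformly random such function agrees with the hypervolume *simultaneously on all pairs* of sets whose hypervolumes differ by a fixed fraction of the total volume. It also agrees on almost all pairs of fronts with no margin at all. The result covers two-objective grids, including square ones, and grids with any number of objectives when one objective is resolved much more finely than the rest. In both cases the aspect ratio must obey a subexponential bound. No additivity, continuity or symmetry is assumed.

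## 1 Introduction

This article examines what singles out the hypervolume among scalar measures for multi-objective optimization problems. The measure is due to Zitzler and Thiele [1]. Fleischer [2] showed that, given enough arguments, its maximization is necessary and sufficient for those arguments to include every Pareto optimum. On that ground he called it the best measure.

As a deduction this fails, because every strictly Pareto-compliant indicator has the same property. Compliance only prescribes how to rank two sets when one dominates the other. It appears to leave complete freedom in the comparisons that matter in practice, where each set is better somewhere.

We show that almost no indicator makes appreciable use of this freedom. Let the objective space be a grid in which the last objective has $M$ levels and the others have $K$ combinations of levels. Assume that $K\le M\le\exp(K^{1/200})$ and, if there are more than two objectives, that $M\ge K^2$. List all rankings of the non-dominated sets that respect dominance, and pick one uniformly at random. Then, as $K\to\infty$:

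1. For each fixed $\varepsilon>0$, with probability at least $1-2e^{-K}$, the ranking agrees with the hypervolume on *every* pair whose hypervolumes differ by at least $\varepsilon$ times the total volume.
2. The proportion of all pairs on which it agrees with the hypervolume tends to one in probability.

Point 1 covers every set, however atypical. Even single points are ranked, up to the margin $\varepsilon$, by the product of their coordinates. On these grids, then, Fleischer's inference is correct in a statistical sense: the hypervolume is the nearly unanimous verdict of all measures that satisfy his theorem.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the lemmas and the main theorem. Section 5 constructs the flow on which the proof depends. Section 6 discusses what remains open. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Pareto-Compliant Indicators

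Zitzler *et al.* [3] developed the theory of indicators that respect dominance. Known strictly compliant examples include weighted hypervolumes [4], combinations of the hypervolume with weakly compliant indicators [5], the integral R2 indicator [6] and the magnitude [7].

The closest structural result is that of Wittmann and Boehmer [8]. They prove that the compliant, continuous and *additive* indicators are sums of measures of coordinate projections of the dominated region. They also point out the difficulty of finding structure without additivity.

Their theorem describes every member of a restricted class and leaves the measures essentially arbitrary. Ours assumes compliance alone, describes almost every member of the whole class on a grid, and identifies one particular measure. Weighted hypervolumes show that "almost every" cannot be replaced by "every".

### 2.2 Linear Extensions

A compliant ranking is a linear extension of the lattice of dominated regions, and the hypervolume is the rank function of that lattice. For two objectives this is Young's lattice of partitions in a rectangle. Chan and Pak [9] survey linear extensions.

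Sha and Kleitman [10] and Brightwell and Tetali [11] estimated the number of linear extensions of the Boolean lattice by comparison with those sorted by rank. Such counts do not locate individual elements. The related bounds for other posets need the LYM property, that is, a random maximal chain that meets each level uniformly. We construct an explicit approximate substitute for such a chain. Pittel and Romik [12] found the limit shape of a random linear extension of a square grid, which corresponds to ranking points rather than sets.

We use Stanley's transfer map [13] and his decomposition of $P$-partitions [14]. Lemma 2 is a weighted form of a recurrence of Edelman, Hibi and Stanley [15]; see also Sidorenko's flow [16]. The profile in Definition 5 is the familiar Bose–Einstein profile for partitions in a rectangle (compare [17]). The proof of Lemma 6 adapts the barrier method from differential equations.

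## 3 Mathematical Preliminaries and Definitions

All $n\ge2$ objectives are maximized. The objective space is the grid $\Omega=[N_1]\times\dots\times[N_n]$, ordered componentwise, where $[N]=\{1,\dots,N\}$. Put
$$K=N_1\cdots N_{n-1},\qquad M=N_n,\qquad R=KM=|\Omega|.$$

**Definition 1.** *For $S\subseteq\Omega$, let $D_S$ be the set of grid points weakly dominated by a point of $S$. The* **hypervolume** *of $S$, with reference point $0$, is $\mu(S)=|D_S|$. Sets of the form $D_S$ are called* **regions**. *The set of all regions is $L$, and $L_r$ is the set of regions with $r$ points.*

Regions correspond one-to-one to non-dominated sets. We write $x\lessdot z$ if $x\subset z$ and $|z|=|x|+1$. Every maximal chain of regions meets each of $L_0,\dots,L_R$ once.

**Definition 2.** *A set function $F:2^\Omega\to[0,1]$ has the* **Fleischer property** *if, for every feasible set $X\subseteq\Omega$, its maximizers among the subsets of $X$ are exactly those that contain all Pareto optima of $X$.*

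This property is the same as strict Pareto compliance.

**Lemma 1.** *$F$ has the Fleischer property if and only if $F(S)=\varphi(D_S)$ for a function $\varphi:L\to[0,1]$ that is strictly increasing under inclusion.*

*Proof.* See A.1.

Up to a null set, these functions $\varphi$ form the *order polytope* of $L$.

**Definition 3.** *A* **random indicator** *is $F(S)=\varphi(D_S)$, where $\varphi$ is uniformly distributed on the order polytope.*

Each ranking of $L$ that respects inclusion occupies a simplex of volume $1/|L|!$. A random indicator therefore induces a uniformly random compliant ranking.

**Definition 4.** *The grid is* **admissible** *if $K\le M\le\exp(K^{1/200})$ and either $n=2$ or $M\ge K^2$.*

From now on the grid is admissible and $\eta\in(0,1/10]$ is fixed. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\eta$ and may change from line to line. We take $K$ large in terms of all fixed parameters. The symbol $o(\cdot)$ refers to $K\to\infty$, uniformly over admissible grids. Finally,
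$$p=\lceil K^{0.01}\rceil,\qquad k=\lceil K^{0.5}\rceil,\qquad \operatorname{logit}t=\log\frac{t}{1-t}.$$

## 4 The Typical Indicator

For a region $x$, put
$$a_x=\max_{w\subsetneq x}\varphi(w),\qquad \xi_x=\varphi(x)-a_x,$$
with $a_\emptyset=0$. Stanley [13] proved that $\varphi\mapsto\xi$ is a volume-preserving bijection onto the *chain polytope*, which consists of the vectors $\xi\ge0$ whose sum along every chain is at most $1$. Moreover, $a_x$ is the largest sum of $\xi$ along a chain strictly below $x$.

Let $1-b_x$ be the largest sum of $\xi$ along a chain strictly above $x$, and put $\ell_x=b_x-a_x$. A chain meets $L_r$ at most once. Hence, given the coordinates of $\xi$ outside $L_r$,
$$\varphi(x)=a_x+U_x\ell_x\quad(x\in L_r),\qquad U_x\text{ independent and uniform on }[0,1].\tag{1}$$

Two relations connect consecutive levels. The first is a conservation law.

**Lemma 2.** *For every continuous $G$ on $[0,1]$ and every $r<R$, the following expectations are finite and equal:*
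$$\mathbb E\sum_{x\in L_r}\frac{G(b_x)}{\ell_x}=\mathbb E\sum_{z\in L_{r+1}}\frac{G(a_z)}{\ell_z}.$$

*Proof.* See A.2.

The second says that a region with many predecessors lies, on average, above nearly the whole of their intervals.

**Lemma 3.** *Let $\pi$ be a probability distribution on $\{x:x\lessdot z\}$ with all $\pi_x\le1/k$. For every continuous increasing $G$,*
$$\mathbb E\,G(a_z)\ \ge\ \sum_x\pi_x\,\mathbb E\int_0^1G(a_x+u\ell_x)\,ku^{k-1}\,du .$$

*Proof.* See A.3.

We next define the increasing function $\Psi$ that converts the hypervolume into the typical indicator.

**Definition 5.** *For real $\theta$ let*
$$m_j(\theta)=\frac1{e^{\alpha+\theta j/M}-1}\quad(0\le j\le M),\qquad \rho(\theta)=\frac1R\sum_j j\,m_j(\theta),$$
*where $\alpha$ is the unique number for which the $m_j$ are positive and sum to $K$. For real $r$, choose $\theta(r)$ so that $\rho(\theta(r))$ is the point of $[\eta,1-\eta]$ nearest to $r/R$, and put $\sigma(r)=\theta(r)/M$. Let $\psi$ be the probability density on $\mathbb R$ with $\psi'=\sigma\psi$. Let $\Psi$ be its distribution function, and let $B=\operatorname{logit}\Psi$.*

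**Lemma 4.** *These objects are well defined, and:*

(a) *$m_j(\theta(r))\asymp K/M$, and $\log m_j(\theta(r))$ has Lipschitz constant $O(1/R)$ in $r$.*

(b) *$|\sigma|\le C/M$, and $\sigma$ has Lipschitz constant $O(1/(RM))$.*

(c) *$\max\{|\sigma|,\ c/(M\sqrt K)\}\le B'\le C/M$, and $B''/B'=\sigma+B'\tanh(B/2)$.*

(d) *$B(R-r)=-B(r)$ and $B(r+\eta R)-B(r)\ge cK$ for all $r$, and $|B|\le CK$ on $[0,R]$.*

*Proof.* See A.4.

A *flow* assigns a number $J(x,z)\ge0$ to each pair $x\lessdot z$. Write $\operatorname{out}(x)=\sum_zJ(x,z)$ and $\operatorname{in}(z)=\sum_xJ(x,z)$.

**Lemma 5.** *There are a flow and a division of the regions into* regular *and* irregular *ones with the following properties.*

(a) *Always $\operatorname{in}(x)\le1+o(1)$. If $x$ is regular, then $\operatorname{in}(x)$ and $\operatorname{out}(x)$ are $1+O(K^{-0.1})$.*

(b) *If $|x|\le(1-\eta)R$, then $\operatorname{out}(x)\ge e^{\sigma(|x|)}\operatorname{in}(x)-CK^{-0.6}/M$.*

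(c) *If $z$ receives positive flow from a regular region, then $J(x,z)\le\operatorname{in}(z)/k$ for all $x\lessdot z$.*

(d) *Fix $C_1$. Let $\nu$ be a finite measure on $L$ with $\nu(z)\ge e^{-C_1p(|z|-|x|)/M}\nu(x)$ whenever $x\subseteq z$. Then the irregular regions with $|x|\le(1-\eta)R$ have total mass at most $\exp(-K^{0.9})\,\nu(L)$.*

*Proof.* See Section 5.

Comparing this flow with the conservation law gives the key estimate. Put $r_1=\lfloor(1-\eta)R\rfloor$ and $t_1=\Psi(r_1)$. By Lemma 4(d), $B(r_1)\ge cK$, so $1-t_1\le e^{-cK}$.

**Lemma 6.** *Fix a sufficiently small $\delta>0$, and let $\beta=B+2\delta\log\cosh(B/2)$. Then*
$$\sum_{x\in L}\mathbb E\exp\Big(p\big[\operatorname{logit}(t_1\varphi(x))-\beta(|x|)\big]\Big)\le e^{4\delta p}\,|L|.$$

*Proof.* See A.5.

**Theorem 1.** *For every $\varepsilon>0$ there is a $K_0$ such that a random indicator $F(S)=\varphi(D_S)$ on any admissible grid with $K\ge K_0$ satisfies the following.*

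**Case 1 (all pairs):** *With probability at least $1-2e^{-K}$, all $S,S'\subseteq\Omega$ satisfy*
$$\mu(S)\ge\mu(S')+\varepsilon|\Omega|\quad\Longrightarrow\quad F(S)>F(S').$$

**Case 2 (no margin):** *With probability at least $1-\varepsilon$, the proportion of pairs of distinct regions $x,z$ with $(\varphi(x)-\varphi(z))(|x|-|z|)>0$ is at least $1-\varepsilon$.*

*Proof.* See B.1.

The theorem is not an automatic consequence of using a uniform grid. It is false if only single points are ranked. To see this, take a uniformly random linear extension of $[N]^2$, with $N$ a multiple of $10$. Let $u=(0.5N,0.5N)$ and $v=(0.9N,0.2N)$, and let $\bar u,\bar v$ be their reflections in the center of the grid. The hypervolume prefers $u$ to $v$, and $\bar u$ to $\bar v$, each by at least $0.07N^2$. Reflection reverses the order, so the probabilities that the random ranking shares these two preferences add up to $1$. It therefore violates at least one of them with probability at least $1/2$.

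## 5 Constructing the Flow

Fleischer's algorithm takes a region apart by removing one box at a time. Lemma 5 requires a way of building regions up, one cell at a time, that passes almost equally through nearly all regions of a given size. We encode regions as systems of particles and move one particle at a rate determined by the others.

**Particles.** A region is an order-reversing height function from $P=[N_1]\times\dots\times[N_{n-1}]$ to $\{0,\dots,M\}$. Label $P$ by $1,\dots,K$ so that larger elements get smaller labels. Given a region, list $P$ by increasing height, breaking ties by increasing label. Regions with the same list form a *class* [14].

Suppose the labels in the list have $d$ descents. Larger elements of $P$ precede smaller ones in the list. The class therefore consists of all height sequences in $\{0,\dots,M\}$ that increase weakly along the list and strictly at the descents.

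Subtract from each height the number of preceding descents. This identifies the class with all placements of $K$ indistinguishable particles on the sites $0,\dots,M'$, where $M'=M-d$. If $x_j$ particles occupy site $j$, then
$$|x|=s+\sum_j jx_j,\tag{2}$$
where $0\le s\le dK$ depends only on the class. Moving one particle up by one site adds one cell to the region.

For $n=2$ there is a single class, with $d=0$. Otherwise $d<K$ and $M\ge K^2$. In both cases
$$dK\le M.\tag{3}$$

**Rates.** Fix a class. Let $y$ be a placement of $K$ or $K-1$ particles, and define $|y|$ by (2). With $m_j=m_j(\theta(|y|))$ and $0\le j\le M'$, put
$$w_j=m_j(1+y_j),\qquad W=\sum_jw_j,\qquad j_0=\frac1W\sum_j jw_j,$$
$$h_j(y)=\frac{1+1/m_j}{M^2}\sum_{i=0}^j(j_0-i)w_i,\qquad h_{-1}(y)=0.$$
Note that $h_{M'}(y)=0$. By Lemma 4(a), $W\asymp K$ and $1+1/m_j\asymp M/K$. The sum in $h_j$ equals $W^{-1}\sum_{i\le j<i'}(i'-i)w_iw_{i'}$, and every $w_i\ge cK/M$. Hence
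$$c\,\frac{(j+1)(M'-j)}{M^2}\le h_j(y)\le C.\tag{4}$$
Since $1+1/m_j=e^{\alpha+\theta j/M}$, we also have the exact identity
$$h_j(y)-e^{\sigma(|y|)}h_{j-1}(y)=M^{-2}(j_0-j)(1+m_j)(1+y_j).\tag{5}$$

Set
$$\lambda(y)=\sum_{j:\,y_j>0}h_j(y),\qquad \Lambda=K^{0.8},\qquad Z(y)=\Lambda+\lambda(y).$$
Let $\mathbf e_j$ denote one particle at site $j$. For $y$ with $K-1$ particles and $0\le j<M'$, define
$$J(y+\mathbf e_j,\ y+\mathbf e_{j+1})=\frac{h_j(y)}{Z(y)}.$$
All other values of $J$ are zero. A region $x$ is **regular** if $\lambda(x)\ge K^{0.9}$.

### 5.1 Balance of the Flow

We prove Lemma 5(a)–(c).

Removing one particle from $x$ changes $|x|$ by at most $M$. By Lemma 4, this changes $\sigma$ by $O(1/R)$ and each $m_j$ by a factor $1+O(1/K)$. The vector $w$ then changes by $O(1)$ in $\ell^1$ norm, and $j_0$ changes by $O(M/K)$. Consequently each $h_j$ changes by $O(1/K)$. At most $K$ sites are occupied, so $\lambda$ changes by $O(1)$ and $Z$ by a factor $1+O(1/\Lambda)$.

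By construction,
$$\operatorname{out}(x)=\sum_{j:\,x_j>0}\frac{h_j(x-\mathbf e_j)}{Z(x-\mathbf e_j)},\qquad \operatorname{in}(x)=\sum_{j:\,x_j>0}\frac{h_{j-1}(x-\mathbf e_j)}{Z(x-\mathbf e_j)}.$$
Thus $\operatorname{out}(x)=\lambda(x)/Z(x)+O(1/\Lambda)$, and crudely $\operatorname{in}(x)=O(K/\Lambda)$.

Apply (5) to $y=x-\mathbf e_j$, for which $1+y_j=x_j$. Then replace $\sigma$, $j_0$, $m_j$ and $Z$ by their values at $x$. This gives
$$\operatorname{out}(x)-e^{\sigma(|x|)}\operatorname{in}(x)=\frac{\sum_j(j_0-j)(1+m_j)x_j}{M^2Z(x)}+O\Big(\frac K{M\Lambda^2}\Big).$$

Now $(1+m_j)x_j=w_j+x_j-m_j$, and $\sum_j(j_0-j)w_j=0$. By (3), $\sum_{j>M'}m_j=O(1)$ and $s\le M$. The numerator is therefore
$$\sum_{j\le M'}(j_0-j)(x_j-m_j)=R\rho(\theta(|x|))-|x|+O(M).$$
We conclude that
$$\operatorname{out}(x)-e^{\sigma(|x|)}\operatorname{in}(x)=\frac{R\rho(\theta(|x|))-|x|}{M^2Z(x)}+O\Big(\frac{K^{-0.6}}M\Big).\tag{6}$$

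The first term on the right is nonnegative when $|x|\le(1-\eta)R$, which proves (b). The right side is always $O(1/\Lambda)$. So $\operatorname{in}(x)=\lambda(x)/Z(x)+O(1/\Lambda)$ as well, which proves (a).

If $z$ receives flow from a regular $x$, then $\lambda(z)=\lambda(x)+O(1)$, and so $\operatorname{in}(z)\ge1/2$. Every value of $J$ is at most $C/\Lambda\le1/(2k)$. This proves (c).

### 5.2 Scarcity of Irregular Regions

We prove Lemma 5(d) by double counting within each class. Put
$$H=\lceil MK^{-0.03}\rceil,\qquad H_0=\lceil MK^{-0.05}\rceil,\qquad q=\lfloor\eta K^{0.97}/4\rfloor .$$
Divide the sites into consecutive windows of $H$ sites. Call the sites $H_0\le j\le(1-\eta/4)M$ the *middle range*.

Let $x$ be irregular with $|x|\le(1-\eta)R$. By (2), at least $\eta K/2$ particles lie at sites $j\le(1-\eta/2)M$. At most $2K^{0.03}$ windows meet these sites, so one of them contains at least $q$ particles. Fix $q$ particles in that window and move them to the next window in all possible ways. Both windows lie below $(1-\eta/4)M$.

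This produces $\binom{H+q-1}{q}$ distinct regions $z\supseteq x$. Each has $|z|-|x|\le2Hq$. Since $pH/M=o(1)$, each satisfies $\nu(z)\ge e^{-o(q)}\nu(x)$.

Now count the regions $x$ that can produce a given $z$.

- Above the middle range, $x$ agrees with $z$.
- In the middle range, $h_j(x)\ge cK^{-0.05}$ by (4). Since $x$ is irregular, it occupies at most $CK^{0.95}$ of these sites. This leaves at most $((M+1)(K+1))^{CK^{0.95}}=e^{o(q)}$ possibilities, because $\log M\le K^{0.005}$.
- Below $H_0$, $x$ is obtained from $z$ by adding at most $q$ particles. This leaves at most $\binom{H_0+q}{q}$ possibilities.

Since $H_0+q\le H/2$, the ratio $\binom{H_0+q}{q}/\binom{H+q-1}{q}$ is at most $2^{-q}$. The mass in question is therefore at most $e^{o(q)}2^{-q}\nu(L)$, which proves (d). ∎

## 6 Future Research and Conclusion

Fleischer's necessary and sufficient condition does not determine the hypervolume. On large admissible grids, however, almost every function satisfying it reproduces the hypervolume ranking up to an arbitrarily small margin.

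The result has three limits. It counts indicators, and does not say that a particular decision maker should prefer a typical one. It counts grid levels equally, so for unevenly spaced objective values $\mu$ is the corresponding weighted hypervolume. It is also asymptotic, and no attempt was made to obtain a practical $K_0$.

The main open case is that of grids with equal sides and three or more objectives. Lemmas 2 and 3 hold there unchanged. What is missing is a profile and a flow with the properties in Lemmas 4 and 5. It would also be useful to find the smallest margin for which Case 1 holds, and to determine the typical ranking when only sets of a bounded size are ranked.

## References

1. Zitzler, E., Thiele, L.: Multiobjective optimization using evolutionary algorithms – a comparative case study. In: PPSN V (1998)
2. Fleischer, M.: The measure of Pareto optima: Applications to multi-objective metaheuristics. ISR TR 2002-32, University of Maryland (2002)
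3. Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C.M., Grunert da Fonseca, V.: Performance assessment of multiobjective optimizers: An analysis and review. IEEE Trans. Evol. Comput. **7** (2003)
4. Zitzler, E., Brockhoff, D., Thiele, L.: The hypervolume indicator revisited: On the design of Pareto-compliant indicators via weighted integration. In: EMO (2007)
5. Falcón-Cardona, J.G., Emmerich, M.T.M., Coello Coello, C.A.: On the construction of Pareto-compliant combined indicators. Evol. Comput. **30** (2022)
6. Schäpermeier, L., Kerschke, P.: R2 v2: The Pareto-compliant R2 indicator for better benchmarking in bi-objective optimization. arXiv:2407.01504
7. Emmerich, M.T.M.: The magnitude of dominated sets: A Pareto compliant indicator grounded in metric geometry. arXiv:2604.18147
8. Wittmann, M.T., Boehmer, N.: Understanding Pareto compliant quality indicators via axiomatic analysis. arXiv:2612.23361
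9. Chan, S.H., Pak, I.: Linear extensions of finite posets. arXiv:2311.02743
10. Sha, J., Kleitman, D.J.: The number of linear extensions of subset ordering. Discrete Math. **63** (1987)
11. Brightwell, G., Tetali, P.: The number of linear extensions of the Boolean lattice. Order **20** (2003)
12. Pittel, B., Romik, D.: Limit shapes for random square Young tableaux. Adv. Appl. Math. **38** (2007)
13. Stanley, R.P.: Two poset polytopes. Discrete Comput. Geom. **1** (1986)
14. Stanley, R.P.: Ordered structures and partitions. Mem. Amer. Math. Soc. **119** (1972)
15. Edelman, P., Hibi, T., Stanley, R.P.: A recurrence for linear extensions. Order **6** (1989)
16. Sidorenko, A.: Inequalities for the number of linear extensions. Order **8** (1991)
17. Melczer, S., Panova, G., Pemantle, R.: Counting partitions inside a rectangle. SIAM J. Discrete Math. **34** (2020)

# A Proofs of Lemmas

## A.1 Proof of Lemma 1

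Suppose $F$ has the property. Taking $X=S$ shows that $F(S)$ depends only on the maximal points of $S$, and hence only on $D_S$. If $x\subsetneq z$ are regions, then $x$ omits a maximal point of $z$. Taking $X=z$ gives $F(x)<F(z)$.

Conversely, $S\subseteq X$ implies $D_S\subseteq D_X$, with equality exactly when $S$ contains every maximal point of $X$. ∎

## A.2 Proof of Lemma 2

Let $V$ be the volume of the chain polytope, and let $Q_x$ be its projection along the coordinate $\xi_x$. The fiber of this projection is $[0,\ell_x]$, and $a_x,b_x$ do not depend on $\xi_x$. Hence
$$\mathbb E\,\frac{G(b_x)}{\ell_x}=\frac1V\int_{Q_x}G(b_x),$$
which is finite. The same holds with $a_x$ in place of $b_x$.

For a maximal chain $\Gamma=(x_0,\dots,x_R)$, let $\Phi_\Gamma$ be the facet on which $\sum_i\xi_{x_i}=1$. The upper endpoint of almost every fiber lies in exactly one $\Phi_\Gamma$ with $x\in\Gamma$. The projections of these facets therefore tile $Q_x$. Each projection multiplies area by $(R+1)^{-1/2}$.

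On $\Phi_\Gamma$ the chain $\Gamma$ has the largest possible sum, so
$$b_{x_r}=\xi_{x_0}+\dots+\xi_{x_r}=a_{x_{r+1}}.$$
Each maximal chain meets each level once. Both sides of the lemma thus equal
$$\frac1{V\sqrt{R+1}}\sum_\Gamma\int_{\Phi_\Gamma}G(\xi_{x_0}+\dots+\xi_{x_r}).\qquad∎$$

## A.3 Proof of Lemma 3

The vector $k\pi$ has entries in $[0,1]$ and sum $k$, so it is a convex combination of indicator vectors of $k$-element sets. We may therefore choose a random $k$-element set, independent of $\varphi$, that contains each $x$ with probability $k\pi_x$.

Condition as in (1), with $r=|z|-1$, and select the member of this set with the largest $U_x$. Region $x$ is selected with probability $\pi_x$. Given that it is selected, $U_x$ has density $ku^{k-1}$. The lemma follows because $a_z\ge\varphi(x)$ for the selected $x$. ∎

## A.4 Proof of Lemma 4

Reflecting $j\mapsto M-j$ gives $\rho(-\theta)=1-\rho(\theta)$. So consider $0\le\theta\le1/\eta$.

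The sum $\sum_jm_j$ decreases from $\infty$ to $0$ as $\alpha$ runs over $(0,\infty)$, so $\alpha$ is unique. Also
$$1\ge\frac KM\ge\int_0^1\frac{du}{e^{\alpha+u/\eta}-1}.$$
The integral tends to infinity as $\alpha\downarrow0$, so $\alpha\ge c$. Hence $m_0/m_M\le C$, and $m_j\asymp K/M$.

Differentiation gives $m_j'=-m_j(1+m_j)(\alpha'+j/M)$. These derivatives sum to zero, so $-\alpha'\in[0,1]$. It follows that $(\log m_j)'=O(1)$ and
$$-\rho'(\theta)=\frac1K\sum_jm_j(1+m_j)\Big(\alpha'+\frac jM\Big)^2\asymp1 .$$

For $\theta>0$, the expansion $m_j=\sum_{i\ge1}e^{-i\alpha}e^{-i\theta j/M}$ writes $(m_j/K)_j$ as a mixture of truncated geometric distributions, each with mean at most $M/\theta$. Thus $\rho(1/\eta)\le\eta$. So $\theta(r)$ exists, lies in $[-1/\eta,1/\eta]$, and has Lipschitz constant $O(1/R)$. This proves (a) and (b).

It also follows that $\sigma$ is nonincreasing, is odd about $R/2$, and satisfies
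$$|\sigma(r)|\ge c\,\frac{\min\{|r-R/2|,\,R\}}{RM}.\tag{7}$$
Hence, for $v\ge0$,
$$\psi(R/2\pm v)\le\psi(R/2)\exp\big(-c\min\{v^2/(RM),\ v/M\}\big).$$
So $\psi$ is well defined, and $\psi(R/2)\ge c/(M\sqrt K)$.

From $\psi(r)=\int_{-\infty}^r\sigma\psi$ we get $\sigma\le\psi/\Psi\le C/M$. Therefore $\psi/\Psi$ is nonincreasing, and it is at least $2\psi(R/2)$ for $r\le R/2$. The mirror statements hold for $\psi/(1-\Psi)$. The bounds in (c) now follow from
$$B'=\frac\psi\Psi+\frac\psi{1-\Psi}=\frac{\psi}{\Psi(1-\Psi)}.$$
Logarithmic differentiation gives the identity in (c), because $2\Psi-1=\tanh(B/2)$.

Part (d) follows from the symmetry of $\psi$, the bounds $|\sigma|\le B'\le C/M$, and (7). ∎

## A.5 Proof of Lemma 6

In this proof only, multiply $\varphi,a,b,\ell$ by $t_1$. Equation (1) and Lemmas 2 and 3 remain valid for functions on $[0,t_1]$.

**Step 1: Weights.** Let $g(t)=(t/(1-t))^p$. Its power series has nonnegative coefficients, so $g'$ is increasing and convex. Direct differentiation gives
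$$g'=\frac{p\,g}{t(1-t)}\ge g,\qquad g\,g''=g'^2\Big(1+\frac{2t-1}p\Big).\tag{8}$$
Define
$$\kappa_r=e^{-p\beta(r)},\qquad\tau_r=p\beta'(r),\qquad\gamma_r=\frac{\kappa_r}{\tau_r},\qquad \nu(x)=\kappa_{|x|}\,\mathbb E\,g'(\varphi(x)).$$
Since $g\le g'$, it suffices to prove $\nu(L)\le e^{4\delta p}|L|$.

Write $T=\tanh(B/2)$, so that $\beta'=(1+\delta T)B'$. Lemma 4(c) gives
$$\frac{cp}{M\sqrt K}\le\tau_r\le\frac{Cp}M.\tag{9}$$
Since $\varphi$ is increasing, $\nu$ therefore satisfies the hypothesis of Lemma 5(d).

Lemma 4(c) also gives
$$\frac{\beta''}{\beta'}=\sigma+TB'+\frac{\delta(1-T^2)B'}{2(1+\delta T)}.$$
By Lemma 4(b,c), on $[r,r+1]$ this function is $O(B'(r))$ and has Lipschitz constant $O(B'(r)^2)$. Taylor expansion yields
$$\frac{\kappa_{r+1}}{\kappa_r}=1-\tau_r+O(\tau_r^2),\qquad e^{\sigma(r)}\frac{\gamma_{r+1}}{\gamma_r}=1-\tau_r\Big(1-\frac{\Delta(r)}p\Big)+O(\tau_r^2),\tag{10}$$
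where
$$\Delta=\frac{\sigma-\beta''/\beta'}{\beta'}=-T+\delta T^2-\frac\delta2(1-T^2)+O(\delta^2).\tag{11}$$
In particular $|\Delta|\le2$.

If $\operatorname{logit}t=B(r)+v$, then
$$\kappa_r\,g'(t)=4p\,e^{pv}\,\frac{\cosh^2((B(r)+v)/2)}{\cosh^{2\delta p}(B(r)/2)}.\tag{12}$$
We have $\delta p\ge2$ and $B(r_1)\ge cK$. So (12) gives
$$\kappa_r\,g'(t_1)\le\kappa_{r_1}g'(t_1)\le e^{-cK}\qquad(r\ge r_1).\tag{13}$$

**Step 2: A telescoping sum.** Put
$$\bar g_x=\frac{g(b_x)-g(a_x)}{\ell_x},\qquad
\hat g_x=\begin{cases}\int_0^1g'(a_x+u\ell_x)\,ku^{k-1}du,&x\text{ regular},\\[2pt] g'(a_x),&x\text{ irregular}.\end{cases}$$
By (1), $\nu(x)=\kappa_{|x|}\mathbb E\bar g_x$. For every $z$ we have
$$\operatorname{in}(z)\,\mathbb E g'(a_z)\ge\sum_xJ(x,z)\,\mathbb E\hat g_x .\tag{14}$$
If $z$ receives flow from a regular region, this follows from Lemmas 3 and 5(c). Otherwise it follows from $a_z\ge a_x$.

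For $x\in L_r$ with $r<r_1$, define
$$Y_x=\gamma_{r+1}\operatorname{out}(x)\,\hat g_x-\gamma_r\operatorname{in}(x)\,g'(a_x)-\frac{\kappa_{r+1}g(b_x)-\kappa_rg(a_x)}{\ell_x}.$$
Sum over these $x$ and take expectations. By Lemma 2 the fractions telescope. Their total is nonnegative, because $g(a_\emptyset)=0$. By (14), the other two terms sum to at most their boundary term at level $r_1$. Using (9), (13) and admissibility,
$$\sum_{|x|<r_1}\mathbb EY_x\le2|L|\,\gamma_{r_1}g'(t_1)\le CM\sqrt K\,e^{-cK}|L|\le|L|.\tag{15}$$

**Step 3: Lower bounds for each term.** Fix $x\in L_r$ with $r<r_1$, and drop subscripts where they are clear. Put $\omega=\operatorname{in}(x)$ and $A=\operatorname{out}(x)\gamma_{r+1}/\gamma_r$. Then
$$\frac Y{\kappa_r}=\frac{A\hat g-\omega g'(a)}\tau-\frac{\kappa_{r+1}}{\kappa_r}\,\bar g+\Big(1-\frac{\kappa_{r+1}}{\kappa_r}\Big)\frac{g(a)}\ell.\tag{16}$$
Lemma 5(b), together with (9) and (10), gives
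$$\frac{A-\omega}\tau\ge-\omega\Big(1-\frac\Delta p\Big)-O(K^{-0.1}).\tag{17}$$

*Irregular $x$.* Here $\hat g=g'(a)\le\bar g$, and the right side of (17) is at least $-2$. Hence
$$Y\ge-3\kappa_r\bar g.\tag{18}$$

*Regular $x$.* Here $A$ and $\omega$ are $1+O(K^{-0.1})$. Monotonicity and convexity of $g'$ give
$$\bar g\le\hat g,\qquad \hat g-g'(a)\ge\frac k{k+1}\,g''(a)\,\ell .$$
Put $\delta'=\delta/(2p)$. Using $(1+\delta')\bar g\le(1+\delta')g'(a)+2(\hat g-g'(a))$ in (16), we obtain
$$\frac Y{\kappa_r}-\delta'\bar g\ \ge\ \Big(\frac A\tau-2\Big)\frac{k\,g''(a)\,\ell}{k+1}+\big(\tau-O(\tau^2)\big)\frac{g(a)}\ell+\Big(\frac{A-\omega}\tau-1-\delta'\Big)g'(a).$$

The arithmetic–geometric mean inequality eliminates the unknown length $\ell$. By (8), and because $K^{-0.1}=o(1/p)$, the first two terms add up to at least
$$2\big(1-O(K^{-0.1})\big)\sqrt{g(a)g''(a)}=\Big(2+\frac{2a-1+o(1)}p\Big)g'(a).$$
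With (17), this gives
$$\frac Y{\kappa_r}-\delta'\bar g\ \ge\ \frac{g'(a)}p\Big[\,2a-1+\Delta-\frac\delta2-o(1)\Big].\tag{19}$$

Suppose first that $\operatorname{logit}a\ge B(r)+3\delta$. Then
$$2a-1\ge\tanh\frac{B(r)+3\delta}2=T+\frac{3\delta}2(1-T^2)+O(\delta^2).$$
By (11), the bracket in (19) is at least $\delta/2-O(\delta^2)-o(1)$, which is positive.

Otherwise the bracket is at least $-4$, and (12) gives $\kappa_rg'(a)/p\le Ce^{3\delta p}$. In both cases
$$Y\ge\delta'\kappa_r\bar g-Ce^{3\delta p}.\tag{20}$$

**Step 4: Summation.** Let $\nu_1$ and $\nu_2$ be the masses of the regular and of the irregular regions below level $r_1$. Let $\nu_3$ be the remaining mass. By (15), (18) and (20),
$$\delta'\nu_1\le3\nu_2+Ce^{3\delta p}|L|.$$
Lemma 5(d) gives $\nu_2\le\exp(-K^{0.9})\nu(L)$, and (13) gives $\nu_3\le|L|$. Therefore
$$\nu(L)\le C\,\frac p\delta\,e^{3\delta p}|L|\le e^{4\delta p}|L|.\qquad∎$$

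# B Proofs of Theorems

## B.1 Proof of Theorem 1

For a region $x$, let $x^*$ be the reflection of $\Omega\setminus x$ in the center of the grid. The map $x\mapsto x^*$ is a bijection of $L$ that reverses inclusion, and $|x^*|=R-|x|$. Hence $x\mapsto1-\varphi(x^*)$ has the same distribution as $\varphi$. We call this *duality*.

**Case 1:** We may assume $\varepsilon\le0.3$. Take $\eta=\varepsilon/3$.

By Lemma 6 and Markov's inequality, with probability at least $1-e^{-K}$ every exponential in that lemma is at most $e^{K+4\delta p}|L|$. Since $|L|\le(M+1)^K$, every $x$ then satisfies
$$u_x:=\operatorname{logit}(t_1\varphi(x))\le\beta(|x|)+4\delta+\frac{K(1+\log(M+1))}p .$$
The last term is $o(K)$ by admissibility. Also $\beta\le B+\delta|B|$. So Lemma 4(d) gives
$$u_x\le B(|x|)+C\delta K.$$
The constants do not depend on $\delta$, which we choose small in terms of $\eta$.

Suppose $|x|\le(1-\varepsilon)R$. Then $|x|\le r_1-\eta R$, so $u_x\le B(r_1)-cK$ by Lemma 4(d). Hence
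$$\frac{1-t_1}{1-t_1\varphi(x)}=\frac{1+e^{u_x}}{1+e^{B(r_1)}}\le\frac12.$$
This gives $t_1(1-\varphi(x))\ge(1-t_1\varphi(x))/2$, so $\operatorname{logit}\varphi(x)\le u_x+\log2$. We have shown that
$$\operatorname{logit}\varphi(x)\le B(|x|)+C\delta K\qquad\text{whenever }|x|\le(1-\varepsilon)R.$$
By duality, with probability at least $1-e^{-K}$,
$$\operatorname{logit}\varphi(z)\ge B(|z|)-C\delta K\qquad\text{whenever }|z|\ge\varepsilon R.$$

If $|z|\ge|x|+\varepsilon R$, both bounds apply. By Lemma 4(d),
$$\operatorname{logit}\varphi(z)-\operatorname{logit}\varphi(x)\ge cK-2C\delta K>0.$$
Taking $z=D_S$ and $x=D_{S'}$ proves Case 1.

**Case 2:** Take $\eta=1/10$, and let $x$ be a uniformly random region, independent of $\varphi$. By Lemma 6 and Markov's inequality, with probability at least $1-e^{-\delta p}$,
$$\operatorname{logit}(t_1\varphi(x))\le B(|x|)+\delta\big(|B(|x|)|+5\big).$$
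The inverse of the logit function has derivative at most $e^{-|v|}$ at $v$. So this inequality implies $t_1\varphi(x)\le\Psi(|x|)+C\delta$.

Recall that $t_1\to1$. Duality gives the matching lower bound, and $\delta$ may be taken arbitrarily small. Hence
$$\zeta:=\mathbb E\,\big|\varphi(x)-\Psi(|x|)\big|\longrightarrow0 .$$

Now let $(x,z)$ be a uniformly random pair of distinct regions. The sorted values of $\varphi$ are distributed as $|L|$ sorted independent uniform variables. Therefore $\varphi(x)$ and $\varphi(z)$ are independent and uniform on $[0,1]$.

Since $\Psi$ is increasing, the event $(\varphi(x)-\varphi(z))(|x|-|z|)\le0$ implies
$$|\varphi(x)-\varphi(z)|\le\big|\varphi(x)-\Psi(|x|)\big|+\big|\varphi(z)-\Psi(|z|)\big|.$$
The left side is at most $\sqrt\zeta$ with probability at most $2\sqrt\zeta$. The right side exceeds $\sqrt\zeta$ with probability at most $2\sqrt\zeta$. The expected proportion of such pairs is thus at most $4\sqrt\zeta$, which is below $\varepsilon^2$ for large $K$. Markov's inequality completes the proof. ∎
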